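# Neighbors on a Path Cannot Always Be Kept in Harmony: Existence and Complexity of Local PMMS Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the division of a path of indivisible items into connected bundles so that each agent receives her pairwise maximin share (PMMS) with respect to each neighbor. Hummel and Igarashi (2024) introduced this requirement and showed that it can always be met for three agents with additive utilities. We prove that it cannot always be met for more agents. For every $n\ge 11$, there is a path with $n$ agents and strictly positive additive utilities that has no exact PMMS connected allocation. Deciding whether a path has such an allocation is NP-complete for additive utilities given in binary. On the positive side, for at most four agents with arbitrary monotone utilities, every path has a connected allocation that satisfies both PMMS and the maximin share (MMS) guarantee. This was open even for three additive agents.

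## 1 Introduction

Suppose that a stretch of shoreline, already divided into lots, is to be shared among several families. Each family wants consecutive lots and compares its plot mainly with the plots next door. A modest goal is that no family could guarantee itself more by pooling its plot with a neighbor's, redrawing the fence and letting the neighbor choose first.

Hummel and Igarashi [10] formalized this goal as a local version of the pairwise maximin share (PMMS) of Caragiannis et al. [8]. They proved that it is attainable on a path for three additive agents, and for any number of agents when all but one are identical.

There is good reason to expect it to be attainable on a path in general. An interval of divisible cake always has a connected envy-free division [13]. A path of items always has a connected allocation giving each agent her maximin share (MMS) [5], and one that is envy-free up to one item (EF1) [3, 11]. In the latter, the removed item can be taken from one of the two ends of the envied bundle. Local PMMS involves only adjacent bundles, but it prescribes the end: the removed item must be the one at the shared fence (Lemma 2.1). We address the following question:

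> *Can a path always be divided so that all neighbors are treated fairly in the sense of PMMS? When can this be combined with a global guarantee?*

### 1.1 Our contributions

In Section 3, we answer the first question negatively for every $n\ge11$, with strictly positive additive utilities. The instance with eleven agents has 92 items and five distinct utility functions. The proof uses no computer search.

In Section 4, we use the instance as a gadget to prove that deciding existence on a path is NP-complete.

In Section 5, we show that PMMS and MMS can be achieved together for at most four agents with monotone utilities. This settles the two open entries for three agents in Table 1 of [10].

| Agents on a path | Previously known [10] | This paper |
|---|---|---|
| $n=3$ | PMMS exists (additive) | PMMS and MMS exist together (monotone) |
| $n=4$ | Open | PMMS and MMS exist together (monotone) |
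| $n\ge11$ | Open | PMMS may not exist (additive) |
| $n$ part of the input | Open | Existence is NP-complete (additive) |

**Related work.** Connected fair division of a graph was introduced by Bouveret et al. [5], and the maximin share by Budish [6].

Without connectivity constraints, PMMS allocations may fail to exist for monotone utilities [7]. Aziz [1] and Bei et al. [2] recently showed the same for additive utilities. The latter paper also proves NP-hardness and reports an independent counterexample by Gölz. These results concern complete graphs, where all pairs of agents are compared and any repartition is allowed. They do not carry over to a path, where an agent with a nonempty bundle has at most two neighbors and can only shift a fence. Like [1, 2], we use valuable padding items to control bundle sizes. On a path, the padding needs an additional tilt because only adjacent sizes are compared.

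On paths, deciding the existence of an envy-free connected allocation is NP-complete [5]. The corresponding problem for EF1 is NP-hard when the order of the agents is prescribed [12]. In our results the order is free. The preferred cut points of Section 5 are a variant of the lumpy ties of Bilò et al. [3].

## 2 Model and fairness concepts

There are $n$ agents and $m$ items on a path. Agent $i$ has a monotone utility function $u_i$. A *connected allocation* $A$ partitions the items into intervals $A_1,\dots,A_n$, some possibly empty. Two agents are *neighbors* if an edge of the path joins their bundles.

For an interval $S$, let $\mathrm{PMMS}_i(S)$ be the maximum of $\min\{u_i(X),u_i(Y)\}$ over partitions of $S$ into two intervals $X,Y$. Define $\mathrm{MMS}_i$ in the same way, using partitions of the whole path into $n$ intervals.

Following [10], $A$ is *PMMS* if $u_i(A_i)\ge \mathrm{PMMS}_i(A_i\cup A_j)$ whenever $i$ and $j$ are neighbors or $A_i=\emptyset$. It is *MMS* if $u_i(A_i)\ge\mathrm{MMS}_i$ for all $i$.

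An allocation satisfies the *fence condition* if all bundles are nonempty and each agent values her bundle at least as much as each neighbor's bundle without the item closest to her. The next lemma is essentially the characterization of PMMS splits in [10].

**Lemma 2.1.** *The fence condition implies PMMS. If $m>n$ and utilities are additive with positive item values, then PMMS implies the fence condition.*

*Proof.* Let $j$ be a neighbor of $i$, and let $v$ be the item of $A_j$ closest to $A_i$. In any split of $A_i\cup A_j$ into two intervals, one part lies within $A_i$ or within $A_j\setminus\{v\}$. This proves the first claim.

For the second, some bundle has at least two items, so an agent with an empty bundle would violate PMMS. If $u_i(A_j\setminus\{v\})>u_i(A_i)$, then both $A_i\cup\{v\}$ and $A_j\setminus\{v\}$ are better for $i$ than $A_i$. ∎

## 3 The case of eleven or more agents

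**Theorem 3.1.** *For every $n\ge11$, there is a path with $n$ agents, whose utilities are additive with positive item values, that has no PMMS connected allocation.*

We first replace allocations by a system of inequalities on the cut points. We then give a system that has no solution.

### 3.1 Cut systems

A *cut system* has $n$ agents and $n$ *positions*, numbered by consecutive integers. *Cut* $k$ separates positions $k$ and $k+1$, and has a finite ordered set $D_k$ of *levels*. For every cut $k$, each agent has a nondecreasing function $\varphi_k:D_k\to\mathbb Z$ and an *offset* $\delta_k\in\mathbb Z$.

A *configuration* assigns the agents to the positions and chooses a level $x_k\in D_k$ for each cut. An agent's *pressure* at cut $k$ is
$$\Pi_k=\varphi_{k-1}(x_{k-1})+\varphi_{k+1}(x_{k+1})+\delta_k,$$
where a term for a nonexistent cut is $0$. The configuration is *stable* if the following hold for every cut $k$ and all consecutive levels $v<w$ of $D_k$.

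- **(C1)** If the agent at position $k$ has $\Pi_k>\varphi_k(v)+\varphi_k(w)$, then $x_k\ge w$.
- **(C2)** If the agent at position $k+1$ has $\Pi_k<\varphi_k(v)+\varphi_k(w)$, then $x_k\le v$.

It is *strictly stable* if the same implications hold with $\ge$ and $\le$ in the hypotheses.

**Lemma 3.2.** *From a cut system, one can construct in polynomial time a path instance with the same agents and positive additive utilities such that:*

1. *if there is a PMMS connected allocation, then there is a stable configuration;*
2. *if there is a strictly stable configuration, then there is a PMMS connected allocation.*

*Proof.* Number the positions $1,\dots,n$. The path contains *heavy* items $h_1,h_1',\dots,h_n,h_n'$ in this order. Between $h_k'$ and $h_{k+1}$, insert $|D_k|-1$ *light* items, so that the edges there correspond to the levels of $D_k$. Let $\varepsilon=1/(\lambda+1)$, where $\lambda$ is the number of light items.

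An agent values the light item between levels $v<w$ at $\varphi_k(w)-\varphi_k(v)+\varepsilon$. She values the heavy items at
$$u(h_j)=H+j\Delta+e_j,\qquad u(h_j')=H-j\Delta,$$
where $e_j=\sum_{k<j}\delta_k+\varphi_j(\min D_j)-\varphi_{j-1}(\max D_{j-1})$. We choose $\Delta$ to exceed, for every agent, her total value for the light items plus $\sum_j|e_j|$, and we set $H=3n^2\Delta$.

The *nominal value* of a set is its value when the light items and the terms $e_j$ are ignored. Of two disjoint sets, one whose nominal value is larger by at least $\Delta$ is strictly better for every agent. In particular, a set with more heavy items is strictly better.

Consider a PMMS connected allocation. By Lemma 2.1, the numbers of heavy items in adjacent bundles differ by at most one. Suppose these numbers are not all $2$. Then some consecutive bundles have counts $3,2,\dots,2,1$, read in one of the two directions, with at least one $2$. The pairs in this sequence are either all of the form $\{h_j,h_j'\}$ or all of the form $\{h_j',h_{j+1}\}$.

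- In the first case, the pair next to the triple has nominal value $2H$. The two far items of the triple have nominal value $2H+\Delta$.
- In the second case, the single item is nominally worth $\Delta$ less than the far item of the adjacent pair.

Both cases violate the fence condition. Hence the $j$th bundle contains $h_j$ and $h_j'$, and the allocation is a configuration.

In any configuration, the $j$th bundle is worth $2H+\sum_{k<j}\delta_k+\varphi_j(x_j)-\varphi_{j-1}(x_{j-1})$, apart from $\varepsilon$-terms. Suppose $x_k=v$ has a successor $w$. Apart from $\varepsilon$-terms, the fence condition of position $k$ toward position $k+1$ then reads $\Pi_k\le\varphi_k(v)+\varphi_k(w)$. If $x_k=\max D_k$, the condition holds because the removed item is heavy. The other direction is symmetric.

The $\varepsilon$-terms total less than $1$, all other terms are integers, and the sums $\varphi_k(v)+\varphi_k(w)$ are nondecreasing along $D_k$. Both claims follow. ∎

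### 3.2 The construction

Let $n=11+s+t$ with $s,t\ge0$, and number the positions $1-s,\dots,11+t$. The levels are
$$D_k=\{-1,\dots,2\}\ \ (k\le2),\quad D_3=D_4=\{-1,\dots,7\},\quad D_5=\{-2,\dots,6\},\quad D_{11-k}=-D_k .$$
We split level $0$ of every cut into two levels $0^-<0^+$. Only the fillers, defined next, give them different values of $\varphi_k$. We write $x_k=0$ for either level.

**Fillers.** At the $j$th cut from the left, a filler has offset $1$. Her function is $0$ up to level $0^-$ and equals $G_j=j(n-j)$ from level $0^+$ on. Her pressure therefore lies between $1$ and $G_{j-1}+G_{j+1}+1=2G_j-1$. By (C1) and (C2),
$$\text{a filler at position }k\text{ has }x_{k-1}\le0\le x_k. \tag{F}$$

**Western agents.** These have type $L$ or $P$. Let $M_k=10^{n+k}$. Both types have:

- $\varphi_k(\max D_k)=M_k$ for $k\le6$;
- $\varphi_k(v)=-M_k$ for $v<0$ and $1\le k\le5$;
- $\varphi_2(1)=400$;
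- $\delta_k=1$ for $k\le1$, $\delta_2=401$, and $\delta_k=-M_8$ for $k\ge7$.

Their data at cuts 3, 4 and 5 are in the table below. For reference, it also lists the *thresholds* $\tau_k(v)=\varphi_k(v)+\varphi_k(v+1)$.

| Type | $k$ | $\delta_k$ | $\varphi_k(1),\varphi_k(2),\dots$ | $\tau_k(0),\tau_k(1),\dots$ |
|---|---|---|---|---|
| $L$ | 3 | $-301$ | 67, 68, 69, 70, 71, 72 | 67, 135, 137, 139, 141, 143 |
| $L$ | 4 | $-14$ | 23, 37, 39, 41, 43, 45 | 23, 60, 76, 80, 84, 88 |
| $L$ | 5 | $19$ | 20, 23, 26, 29, 36 | 20, 43, 49, 55, 65 |
| $P$ | 3 | $-23$ | 70, 70, 102, 134, 166, 198 | 70, 140, 172, 236, 300, 364 |
| $P$ | 4 | $-31$ | 12, 28, 44, 60, 76, 92 | 12, 40, 72, 104, 136, 168 |
| $P$ | 5 | $1$ | 10, 18, 26, 34, 42 | 10, 28, 44, 60, 76 |

The remaining data are as follows, and all unspecified values of $\varphi_k$ are $0$.

- Type $L$ has $\delta_6=-M_8$ and $\varphi_6(v)=-M_6$ for $v<0$.
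- Type $P$ has $\delta_6=-32$ and $\varphi_6(-1)=-20$. For $v\le-2$, she has $\varphi_6(v)=-M_6$ and $\varphi_7(v)=-M_7$.

**Eastern agents.** Types $R$ and $Q$ are the mirror images of $L$ and $P$, respectively. The mirror image of $(\varphi,\delta)$ has functions $v\mapsto-\varphi_{11-k}(-v)$ and offsets $-\delta_{11-k}$.

Reflection sends position $k$ to $12-k$, cut $k$ to $11-k$, and level $v$ to $-v$. It also exchanges $s$ and $t$. Every statement below therefore has a *mirror* statement.

**Proposition 3.3.** *Take three agents of type $L$, one of type $P$, one of type $Q$, three of type $R$, and fillers. There is no configuration in which the fillers satisfy (F) and the other agents satisfy (C1) and (C2).*

*This remains true if we allow one extra $L$ at a position $\le1$ when $s\ge1$, and one extra $R$ at a position $\ge11$ when $t\ge1$.*

Theorem 3.1 follows from the first statement and Lemma 3.2. The second statement is needed in Section 4.

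The idea is that the eight non-fillers compete for the seven positions $3,\dots,9$. One of them can move outside only if cut 2 shifts right or cut 9 shifts left. Such a shift forces further shifts toward the middle, and we show that no order of the agents can absorb them.

### 3.3 Proof of Proposition 3.3

Suppose that such a configuration exists, and let $T_k$ be the type at position $k$. We first record the effect of the large numbers $M_k$.

**Lemma 3.4.**

1. *If $0\le k\le4$, $T_{k+1}$ is western and $x_{k+1}<0$, then $x_k<0$.*
2. *If $k\le4$, $T_k$ is western and $x_{k+1}\ge0$, then $x_k\ge0$.*
3. *If $k\le6$, $T_{k+1}$ is western and $x_k=\max D_k$, then $k\le5$ and $x_{k+1}=\max D_{k+1}$.*
4. *If $T_k$ is eastern, then $x_k=\max D_k$ in each of these cases:*
   - *$k\le4$;*
   - *$k=5$, and $T_5=R$ or $x_4\ge2$;*
   - *$k=6$, and either $x_5\ge2$, or $T_6=R$ and $x_5=1$.*

*Proof.* (1) We have $\Pi_k\le M_{k-1}-M_{k+1}+401<-M_k\le\tau_k(-1)$.

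(2) For $k\ge1$, we have $\Pi_k\ge-M_{k-1}-301>\tau_k(-1)$. For $k\le0$, we have $\Pi_k\ge1>\tau_k(-1)$.

(3) Otherwise $\Pi_k\le M_{k-1}+801<M_k$, which is below the last threshold.

(4) The mirror statement says that a western agent at position $k+1$ forces $x_k=\min D_k$ in the corresponding cases. In these cases:

- for $k\ge7$, $\Pi_k\le M_6-M_8<-2M_7$;
- for $k=6$, $\Pi_6\le M_5-M_7<-2M_6$;
- for $k=5$, $\Pi_5\le M_4-M_6+19<-2M_5$.

Each pressure is below all thresholds of its cut. ∎

**Lemma 3.5.** *If $x_5<0$, then $T_5$ is not western.*

*Proof.* Suppose it is. By Lemma 3.4(1), $x_4<0$. By (F) and Lemma 3.4(4), $T_4$ is western. Repeating this argument, positions $1,\dots,5$ all hold western agents, and so does position $0$ if it exists. There are not enough western agents for this. ∎

**Lemma 3.6.** *No cut $k\le6$ is at its highest level. Consequently, eastern agents occupy only positions $\ge5$, and:*

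1. *if $T_5$ is eastern, then $T_5=Q$ and $x_4\le1$;*
2. *if $T_6$ is eastern, then $x_5\le1$, and if $T_6=R$, then $x_5\le0$.*

*Proof.* Let $k\le6$ be the largest cut at its highest level. By (F) and Lemma 3.4(3), $T_{k+1}$ is eastern. If $k\le5$, then Lemma 3.4(4) puts cut $k+1$ at its highest level, contradicting the choice of $k$. If $k=6$, we contradict the mirror of Lemma 3.5. The consequences follow from Lemma 3.4(4). ∎

With the highest levels excluded, (C2) and the table give three facts.

- **(N1)** If $k\in\{3,4,5\}$, $T_{k+1}$ is western and $x_k\ge1$, then $x_{k-1}\ge1$. Otherwise the pressure at $k=3,4,5$ is at most $-256,22,19$ for $L$ and at most $69,11,1$ for $P$. Each is below $\tau_k(0)$.
- **(N2)** If $T_6=L$, then $x_5\le4$, since $\Pi_5\le64<65$. If also $x_4\le1$, then $x_5\le1$, since $\Pi_5\le42<43$.
- **(N3)** If $T_7=P$ and $x_5\le1$, then $x_6\le-1$, since $\Pi_6\le-22<-20=\tau_6(-1)$.

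**Lemma 3.7.** *If $T_7$ is western, then $x_6\le-1$. Moreover, $x_k\ge0$ for all $k\le5$, and $x_k\le0$ for all $k\ge6$.*

*Proof.* If $T_7$ is western, then $T_7=P$ by the mirror of Lemma 3.6. By (N3), it suffices to exclude $x_5\ge2$. In that case, (F) and Lemma 3.6 give $T_6=L$. Then $x_4\ge2$ by (N2), and so $T_5=L$. Applying (N1) twice gives $x_3\ge1$, $T_4=L$, $x_2\ge1$ and $T_3=L$. But at most three agents of type $L$ are at positions $\ge2$.

Now $x_6>0$ is impossible for a western $T_7$. It is impossible for a filler by (F), and for an eastern $T_7$ by the mirror of Lemma 3.5. So $x_6\le0$ and, by symmetry, $x_5\ge0$. Downward induction using (F) and Lemma 3.4(2) gives $x_k\ge0$ for all $k\le5$. The claim for $k\ge6$ is its mirror. ∎

**Lemma 3.8.** *If a western agent is at a position $\le2$, then $x_2=1$. If $x_2=1$, then $T_3$ and $T_4$ are western, and:*

1. *$x_4\ge1$, and $x_4\ge2$ whenever $x_5\ge1$;*
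2. *$T_3=L$ implies $x_3\ge x_4$, $T_4=L$ implies $x_3\le x_4$, and $T_3=P$ implies $x_3=6$.*

*Proof.* A western agent at position $k\le1$ has $\Pi_k\ge1>\tau_k(0)$. Thus $x_k\ge1$, and $T_{k+1}$ is western too. A western agent at position 2 has $\Pi_2\ge401>400$, so $x_2=1$.

Now let $x_2=1$, so that $T_3$ is western. The pressure $\Pi_3$ is at least $99>67$ for $L$ and at least $377>364$ for $P$. Hence $x_3\ge1$, with $x_3=6$ if $T_3=P$. It follows that $T_4$ is western.

The pressure $\Pi_4$ is at least $53>23$ for $L$ and $39>12$ for $P$. If $x_5\ge1$, it is at least $73>60$ for $L$ and $49>40$ for $P$. This proves (1).

Finally, for $x_4=1,\dots,6$, type $L$ has $\Pi_3=122,136,138,140,142,144$. Each lies strictly between $\tau_3(x_4-1)$ and $\tau_3(x_4)$. This proves (2). ∎

**Lemma 3.9.** *$T_7$ is not western, and $T_5$ is not eastern.*

*Proof.* Suppose $T_7$ is western. Then $x_6\le-1$ by Lemma 3.7, and $x_7\ge-1$ by the mirror of Lemma 3.6. By the mirror of Lemma 3.8, no eastern agent is at a position $\ge10$. The eastern agents therefore occupy positions $5,6,8,9$.

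By Lemma 3.6, $T_5=Q$, $T_6=R$ and $x_5\le0$. The mirror of (N2) gives $x_6\ge-1$. The mirror of (N3) then gives $x_5\ge1$, a contradiction. The second claim is the mirror of the first. ∎

**Lemma 3.10.** *Let $x_2=1$. If $x_6=0$, then $x_5\ge2$. If $x_5=0$, then $x_4=1$.*

*Proof.* By Lemmas 3.8 and 3.9, $x_4\ge1$ and $T_5$ is western.

Let $x_6=0$. Then $\Pi_5$ is at least $42>20$ for $L$ and $13>10$ for $P$. So $x_5\ge1$, and therefore $x_4\ge2$. Now $\Pi_5$ is at least $56>43$ for $L$ and $29>28$ for $P$, so $x_5\ge2$.

Let $x_5=0$ and suppose $p=x_4\ge2$. If $T_5=L$, then $\Pi_4\le58<60$. If $T_5=P$, then $T_3=T_4=L$, so $x_3=p$ and $\Pi_4=32p-25<32p-24=\tau_4(p-1)$. Both cases violate (C2). ∎

*Proof of Proposition 3.3.* By symmetry, assume that $T_6$ is not eastern. Then all eastern agents are at positions $\ge7$. One of them is at a position $\ge10$, so $x_9=-1$. The mirror of Lemma 3.10 gives
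$$x_5=0\ \Rightarrow\ x_6\le-2,\qquad\qquad x_6=0\ \Rightarrow\ x_7=-1. \tag{1}$$

Since $T_6$ is a filler or western, (F) and the mirror of Lemma 3.6 give $x_6\ge-1$. Hence $x_5\ge1$, and $T_6$ is western. Applying (N1) three times shows that $T_5,T_4,T_3$ are western and $x_2=1$. Exactly one of $T_3,\dots,T_6$ is $P$.

Write $p=x_4$ and $y=x_5$. Then $2\le p\le6$ and $1\le y\le5$. If $x_3=p$ and $y\le4$, type $L$ has $\Pi_4=69+p+3y$. Her thresholds are $\tau_4(v)=68+4v$ for $2\le v\le5$. So under these two assumptions,
$$T_4=L\ \Rightarrow\ p\ge y+1,\qquad\qquad T_5=L\ \Rightarrow\ p\le y+1. \tag{2}$$

*Case 1: $T_6=P$.* Here $x_3=p$ by Lemma 3.8. Thus $p\le y+1$, by (2) if $y\le4$ and trivially if $y=5$. If $x_6=-1$, then $P$ has $\Pi_5=16p-23\le16y-7<\tau_5(y-1)$, violating (C2).

So $x_6=0$. The agent of type $L$ at position 5 has $\Pi_5\ge56>55$, which gives $y\ge4$. By (1), $x_7=-1$. Hence $P$ has $\Pi_6\ge2>0=\tau_6(0)$, violating (C1).

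In the remaining cases $T_6=L$. Then $x_6=0$ by the mirror of Lemma 3.6, and $y\le4$ by (N2).

*Case 2: $T_5=P$.* Again $x_3=p$, so $p\ge y+1$ by (2). Then $P$ has $\Pi_5=16p-3>16y+12=\tau_5(y)$, violating (C1).

In the last two cases $T_5=L$. Her pressures satisfy $\Pi_5\ge56>55$ and $\Pi_4\le87<88$. So $y=4$ and $p\le5$.

*Case 3: $T_4=P$.* By Lemma 3.8, $x_3\ge p$. Then $P$ has $\Pi_4\ge32p+9>32p+8=\tau_4(p)$, violating (C1).

*Case 4: $T_3=P$.* Lemma 3.8 gives $6=x_3\le p\le5$, which is impossible. ∎

## 4 Deciding existence

**Theorem 4.1.** *Deciding whether a path has a PMMS connected allocation is NP-complete for additive utilities given in binary, even when all item values are positive.*

Membership in NP is immediate. We reduce from 3-dimensional matching, which is NP-complete [9]. Its input consists of disjoint sets $X,Y,Z$ of equal size and a set of triples in $X\times Y\times Z$. We may assume that every element lies in some triple.

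Proposition 3.3 tolerates one extra agent of type $L$, but we will see that two extra agents make the system solvable. So does removing $P$. A copy of the system can thus express the rule "if $P$ is here, then both helpers are here."

**Construction.** The *special* agents are:

- seven *residents* for each triple, of types $L,L,L,Q,R,R,R$;
- one *chooser* of type $P$ for each element of $X$;
- one *helper* of type $L$ for each element of $Y\cup Z$.

Let $\nu$ be their number. A *gadget* is a copy of the positions and cuts of Section 3.2 with $s=t=\nu+1$. Arrange one gadget per triple in a row, followed by one *spare* gadget. The cut between two gadgets is a *link*, with levels $0^-$ and $0^+$. Let $n$ be the total number of positions. All other agents are fillers, defined with respect to the whole row.

A resident *belongs* to the gadget of her triple. A chooser or helper belongs to the gadgets of all triples containing her element. Helpers also belong to the spare gadget. In her gadgets, a special agent has the data of her type. Elsewhere her functions are $0$. Let $\Omega$ bound the absolute values of all these data.

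Add to every cut a new lowest level, the *floor*, and a new highest level, the *ceiling*. Fillers treat these as negative and positive levels, so (F) still holds. At the $j$th cut of the row, each special agent's function equals $-10^{n-j}\Omega$ at the floor and $10^j\Omega$ at the ceiling.

Let $\Lambda=10^n\Omega$. The offsets are completed as follows.

- At a cut outside her gadgets, a special agent has offset $\Lambda$ if one of her gadgets lies further right, and $-\Lambda$ otherwise.
- In each of her gadgets except the spare one, a helper's offsets at cuts $k\ge2$ are changed to $\Lambda$.

A special agent is *active* at a cut if her offset there is not $\pm\Lambda$. By (C1) and (C2), an offset $\Lambda$ at the cut on her right forces that cut to its ceiling. An offset $-\Lambda$ at the cut on her left forces that cut to its floor.

**Lemma 4.2.** *In a stable configuration, no cut is at its floor or ceiling.*

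*Proof.* Suppose the $j$th cut is at its ceiling. The agent on its right is special, and her offset there is not $-\Lambda$.

If she is active there, then the next cut exists and is at its ceiling. Otherwise her pressure would be at most $10^{j-1}\Omega+2\Omega<10^j\Omega-\Omega$. If her offset is $\Lambda$ at both cuts, the next cut is again at its ceiling. In the only remaining case, the $j$th cut is a link.

So ceilings propagate rightward and can stop only at a link. In the same way, floors propagate leftward and can stop only at a link.

Take the rightmost ceiling, which is at a link, and consider the gadget that follows it. This gadget contains no ceiling. It contains no floor either, since a floor would propagate to the link. Its first position holds a special agent.

A special agent at a position $k\le-1$ of this gadget must be active at cut $k$, since otherwise she would force a floor or a ceiling. She has $\Pi_k\ge1>0=\tau_k(0)$. So $x_k>0$, and the next agent is special too. The positions $1-s,\dots,0$ then hold $\nu+1$ special agents, a contradiction.

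Thus there are no ceilings. The mirror argument, applied to the gadget before the leftmost floor, excludes floors. ∎

*Proof of Theorem 4.1.* By Lemma 3.2, it suffices to derive a perfect matching from a stable configuration, and a strictly stable configuration from a perfect matching.

Take a stable configuration. By Lemma 4.2, every special agent sits in one of her gadgets, and a helper outside the spare gadget sits at a position $\le1$. The gadget containing a given chooser also contains its seven residents. By Proposition 3.3, it must contain both of its helpers. The triples selected by the choosers are therefore disjoint and form a perfect matching.

Conversely, take a perfect matching. We fill the gadgets as follows. All unspecified cuts are at $0^-$, and all unspecified positions hold fillers.

*Unmatched triple.* Put $L,L,L,Q,R,R,R$ at positions $3,\dots,9$, and put cuts $5,7,8$ at $0^+$. All pressures of these agents equal their offsets.

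- At cuts $2,3,4$, type $L$ has pressures $401,-301,-14$, as required for level $0^-$. Cuts $7$ and $8$ are the mirrors of cuts $4$ and $3$.
- At cut 5, $L$ has $19<20$ and $Q$ has $32>0$.
- At cut 6, $Q$ has $-1<0$ and $R$ has $-19>-20$.
- At cut 9, $R$ has $-401<0$.

*Matched triple.* Put the two helpers at positions $0,1$, and put $L,L,L,P,Q,R,R,R$ at positions $2,\dots,9$. Set
$$(x_0,\dots,x_9)=(-1,-1,-1,-1,-1,-1,-4,-5,-5,-1).$$

For $0\le k\le5$, the agent at position $k$ has $\Pi_k\le-M_{k+1}+401<\tau_k(-1)$. The agents at positions $1,\dots,5$ satisfy (C2) strictly, because only the floor lies below their left cut. The agent at position $0$ has $\Pi_{-1}=1>0$.

For the eastern agents, reflect the configuration. This puts $L,L,L,P$ at positions $3,\dots,6$, with $(x_1,\dots,x_7)=(0,1,5,5,4,1,1)$. Type $L$ has
$$\Pi_2=472>400,\quad 141<\Pi_3=142<143,\quad 84<\Pi_4=86<88,\quad \Pi_5=62<65.$$
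Type $P$ has $\Pi_5=77>60$ and $\Pi_6=2<M_6$.

*Fillers.* A filler's left cut is at most $0^-$, and her pressure there is positive. Her right cut is at $0^-$, and her pressure there is $1<G_j$.

The configuration is strictly stable. All numbers have polynomially many bits. ∎

## 5 The case of at most four agents

**Theorem 5.1.** *For a path and at most four agents with monotone utilities, a connected allocation that is both PMMS and MMS exists. It can be found in polynomial time with utility queries.*

There are only $O(m^3)$ connected allocations, so it suffices to prove existence. If $m<n$, give the items to distinct agents. Otherwise, add $\varepsilon|S|$ to each $u_i(S)$. For small $\varepsilon>0$, every violation of PMMS or MMS remains a violation. We may therefore assume $\mathrm{MMS}_i>u_i(\emptyset)$.

Let $[a,b]$ consist of items $a+1,\dots,b$; it is empty if $b\le a$. For each agent $i$, fix the cut points $0=c^i_0\le\dots\le c^i_n=m$ of an MMS partition. For $a,b,c\in\{0,\dots,m\}$, say that $i$ *pushes* cut $k$ at $(a,b,c)$ if one of the following holds:

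- (i) $u_i[b+1,c]\ge\mathrm{MMS}_i$ and $u_i[b+1,c]>u_i[a,b]$;
- (ii) $u_i[a,b]<\mathrm{MMS}_i$ and $b<c^i_k$.

Pushing is preserved when $b$ decreases or when $a$ or $c$ increases. It never occurs at $b=m$. Let $\theta^i_k(a,c)$ be the least $b$ at which $i$ does not push. Then $\theta^i_k$ is nondecreasing in both arguments.

Let $x_0=0$ and $x_n=m$. Call points $x_1,\dots,x_{n-1}\in\{0,\dots,m\}$, together with an order of the agents, a *solution* if for every cut $k$,
$$\theta^i_k(x_{k-1},x_{k+1})\le x_k\le\theta^j_k(x_{k-1},x_{k+1}),$$
where $i$ and $j$ are the agents at positions $k$ and $k+1$.

**Lemma 5.2.** *In a solution, the bundles $[x_{k-1},x_k]$ form a PMMS and MMS connected allocation.*

*Proof.* Let $i$ be at position $k$, and suppose $u_i[x_{k-1},x_k]<\mathrm{MMS}_i$. Either $x_{k-1}=0$, or $i$ pushes cut $k-1$ at $(x_{k-2},x_{k-1}-1,x_k)$, necessarily by (ii). So $x_{k-1}\le c^i_{k-1}$. Either $k=n$, or $i$ does not push cut $k$ at $(x_{k-1},x_k,x_{k+1})$. So $x_k\ge c^i_k$. Her bundle then contains a part of her MMS partition, a contradiction.

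Every bundle is therefore worth its owner's MMS and is nonempty, so the points $x_k$ increase. The push at the left cut and the failure of (i) at the right cut give the fence condition. Lemma 2.1 completes the proof. ∎

*Proof of Theorem 5.1.* The case $n=1$ is trivial. For $n=2$, order the agents by $\theta^i_1(0,m)$. For $n\ge3$, suppose that there is no solution, and let $\ell(x)=\min_i\theta^i_1(0,x)$.

*Three agents.* For each $x$, put first an agent attaining $\ell(x)$. The values $\theta_2(\ell(x),m)$ of the other two agents are both above $x$ or both below $x$, since otherwise we obtain a solution. They are above at $x=0$ and below at $x=m$. So they are above at some $x$ and below at $x+1$. The two pairs share an agent, which contradicts monotonicity.

*Four agents.* Let $g_i(x)=\theta^i_3(x,m)$, and let $r(x)$ be the second largest of these four values. An *arrangement* at $x$ consists of:

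- a first agent $f$ attaining $\ell(x)$;
- a last agent $e$ maximizing $g_i(x)$ among the other three;
- the two remaining *middle* agents $i$ and $j$.

Then $\max\{g_i(x),g_j(x)\}\le r(x)\le g_e(x)$. Since there is no solution, for every $z$ in this range,
$$\theta^i_2(\ell(x),z)\text{ and }\theta^j_2(\ell(x),z)\text{ are both above }x\text{ or both below }x. \tag{3}$$

Take the largest $x$ with an arrangement $(f,i,j,e)$ in which both values are above $x$ for $z=r(x)$. Such an $x$ exists because $x=0$ qualifies, and clearly $x<m$. Write $\ell=\ell(x)$ and $r=r(x)$.

By monotonicity and the choice of $x$, neither $i$ nor $j$ is a middle agent in any arrangement at $x+1$. Fix such an arrangement, say with $i$ first and $j$ last. Since $e$ is then a middle agent, monotonicity gives
$$\theta^e_2(\ell,r)\le x. \tag{4}$$
Also $g_j(x+1)>g_e(x+1)\ge r$, since otherwise we could exchange $j$ and $e$.

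Thus $j$ pushes cut 3 at $(x+1,r,m)$. Let $d=u_j[r+1,m]$. Under either (i) or (ii), we have $d\ge\mathrm{MMS}_j$ and $d>u_j[x+1,r]$. Agent $j$ also pushes cut 2 at $(\ell,x,r)$, so $u_j[\ell,x]<d$.

Let $z=\max\{g_i(x),g_j(x)\}\le r$. Agent $j$ does not push cut 3 at $(x,z,m)$, and $u_j[z+1,m]\ge d$. Hence $u_j[x,z]\ge d$. It follows that $x=0$ or $j$ pushes cut 2 at $(\ell,x-1,z)$. In both cases $\theta^j_2(\ell,z)\ge x$. By (3), both $\theta^i_2(\ell,z)$ and $\theta^j_2(\ell,z)$ are above $x$.

Now use the cut points $(\ell,x,z)$. Put $f$ first, $e$ second, and then $i$ and $j$ in increasing order of $g(x)$. By (4), this is a solution, a contradiction. ∎

## 6 Conclusion

A path always admits an MMS connected allocation and an EF1 connected allocation. We have shown that it need not admit a PMMS one, and that recognizing the instances that do is NP-complete. With at most four agents, PMMS and MMS can always be achieved together.

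Existence remains open for five to ten agents. Our counterexample concerns exact PMMS and its violations are tiny relative to bundle values, so the best approximation factor on a path is also open. Finally, our reduction uses exponentially large utilities, and we do not know whether the problem is strongly NP-hard.
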